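\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath, amsfonts, amsthm, amssymb}
\usepackage{braket}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\newcommand{\Trev}{\Theta_{\mathsf{REV}}}
\newcommand{\wt}{\omega_{\mathrm{t}}}
\newcommand{\wc}{\omega_{\mathrm{co}}}

\begin{document}

\title{The Reversible and Unitary Capacities of a Graph\\ Equal Its Shannon Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Meiburg defined the reversible and unitary capacities of a graph as the best rates of zero-error codes recognized by reversible and by quantum finite automata. He bounded them against the Shannon capacity up to a loss in the exponent. We prove that all three capacities are equal for every finite graph, using an automaton that deals and gathers a deck of cards. We then study the operator program that he proposed for computing the capacity. Once the direction of one constraint is corrected, its finite-dimensional tensor product value is exactly the Shannon capacity, while its commuting operator value is the number of vertices. His conjecture that the two values agree fails for every graph with an edge, and this is so with or without the correction. Whether the Shannon capacity is computable is not decided here.
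\end{abstract}

\section{Introduction}
A noisy channel determines a graph $G$, whose vertices are the input symbols and whose edges join symbols that the receiver might mistake for each other. The number of messages that can be sent without error in $n$ uses is the independence number $\alpha_n=\alpha(G^{\boxtimes n})$ of the $n$th strong power. The {\em Shannon capacity} \cite{Shannon56} is
\begin{equation}
    \Theta(G)=\lim_{n\to\infty}\alpha_n^{1/n}=\sup_{n\ge1}\alpha_n^{1/n}.
\end{equation}
Throughout, $G$ is finite and simple, with vertex set $V$ of size $k\ge 1$.

The classical upper bounds on $\Theta$ are due to Lov\'asz \cite{Lovasz79} and Haemers \cite{Haemers79}, and neither is tight in general. Lower bounds come from explicit codes, which are still being improved even for odd cycles \cite{PS19,IRCR26}. Short codes can say very little about long ones \cite{AL06,CCLMZ26}. This makes it attractive to describe codes without fixing a block length, for example through variable-length codes \cite{CL20} or through automata.

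Meiburg \cite{Meiburg24} took the second route. He introduced the {\em reversible capacity} $\Trev$ and the {\em unitary capacity} $\Theta_U$, and proved in his Theorems 10--13 that, for $k\ge2$,
\begin{equation}\label{eqn:old}
    \Theta(G)^{\log k/(\log k+\log\Theta(G))}\le\Trev(G)\le\Theta_U(G)\le\Theta(G).
\end{equation}
The left side can be as small as $\sqrt{\Theta(G)}$. He asked whether reversible automata reach the full capacity, and we know of no general bound better than \eqref{eqn:old}.\footnote{The introduction of \cite{Meiburg24} describes $\Theta_U$ as equal to $\Theta$, but its abstract and theorems give only \eqref{eqn:old}.} He also proposed a noncommutative polynomial optimization (NPO) problem for $\Theta_U$, and conjectured that its tensor product and commuting operator values coincide. The aim was to compute $\Theta$ with the sum-of-squares hierarchy \cite{NPA08,PNA10}.

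Here we remove the loss in \eqref{eqn:old} altogether. For every graph,
\begin{equation}
    \Trev(G)=\Theta_U(G)=\Theta(G)
\end{equation}
(Theorem \ref{thm:main}). For a fixed alphabet size and a fixed tolerance in the rate, reversibility costs only a polynomial increase in the number of states (Theorem \ref{thm:states}).

We also settle the conjecture. One constraint of the NPO is printed in the opposite direction to the algorithm that it encodes, so we treat both the printed and the corrected program. With tensor products taken in finite dimension, Theorems \ref{thm:tensor} and \ref{thm:commuting} give the following values, where $\alpha=\alpha(G)$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc}
 & tensor product value & commuting operator value\\ \hline
corrected program & $\Theta(G)$ & $k$\\
printed program & $\alpha$ & at least $\sqrt{\alpha^2+k-\alpha}$
\end{tabular}
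\end{center}
In each row the two values differ whenever $G$ has an edge. Extra constraints do not help: if $G$ is not complete, any program in bounded variables that keeps the objective, and admits all strongly connected reversible automata for zero-error codes, has commuting value at least $k$ (Theorem \ref{thm:nogo}). These results close one proposed route to computing $\Theta$. They do not show that $\Theta$ is uncomputable.

\section{Codes and Automata}
Write $g\simeq h$ when the vertices $g$ and $h$ are equal or adjacent. Two words $x,y\in V^n$ are {\em confusable} if $x_i\simeq y_i$ for all $i$. Our terminology mostly follows \cite{Meiburg24}.

\begin{definition}[Distinguishable languages]
A language $L\subseteq V^*$ is {\em distinguishable} if no two distinct words of $L$ of equal length are confusable. Its {\em growth rate} is $\limsup_n|L\cap V^n|^{1/n}$. A {\em code} is a distinguishable subset of some $V^n$.
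\end{definition}

The largest code of length $n$ has $\alpha_n$ words, so a distinguishable language has growth rate at most $\Theta(G)$.

\begin{definition}[Reversible automata]
A (partial) {\em DFA} has a finite state set $Q$, an initial state, a set of accepting states, and a partial map $T_g:Q\to Q$ for each $g\in V$. An undefined transition rejects the input. The DFA is {\em reversible} if every $T_g$ is injective, and {\em valid} if its language is distinguishable. It is {\em normal} if it is strongly connected and the initial state is the only accepting state. The {\em reversible capacity} $\Trev(G)$ is the supremum of the growth rates of valid reversible DFAs.
\end{definition}

We also regard $T_g$ as a 0-1 matrix on $\mathbb{C}^Q$, sending $\ket{q}$ to $\ket{T_g(q)}$, or to $0$ if the transition is undefined. Put $R=\sum_gT_g$. We use two standard consequences of the Perron--Frobenius theorem. If every state lies on an accepting path, then the growth rate of the language is the spectral radius $\rho$ of $R$, and $\rho$ is an eigenvalue. If the DFA is strongly connected, then the number of paths of length $N$ from any given state is within constant factors of $\rho^N$.

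\begin{definition}[Unitary capacity]
For a Kondacs--Watrous quantum finite automaton \cite{KW97}, let $p(w)$ be the probability of accepting $w$. The {\em unitary capacity} $\Theta_U(G)$ is the supremum of $\limsup_n\big(\sum_{w\in V^n}p(w)\big)^{1/n}$ over the automata for which $\{w:p(w)>0\}$ is distinguishable.\footnote{The definition in \cite{Meiburg24} is written with a limit. This does not affect our results. In a valid normal DFA, making one state of each cyclic class accepting preserves validity and makes the limit exist.}
\end{definition}

All we need about this quantity is \cite[Theorems 12 and 13]{Meiburg24}:
\begin{equation}\label{eqn:sandwich}
    \Trev(G)\le\Theta_U(G)\le\Theta(G).
\end{equation}
The second inequality holds because $p(w)\le1$. The first holds because partial injections extend to permutations once halting states are added.

\section{Reversibility}
An automaton that checks a block code must remember the block while reading it, and a reversible automaton cannot simply forget the block afterwards. The proof of \eqref{eqn:old} erases this memory by reading a suffix that carries no new information. That suffix is the source of the loss.

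Nor can one always approximate a regular language from within. The binary words avoiding $11$ have growth rate $(1+\sqrt5)/2$. In a normal reversible DFA accepting only such words, $T_1$ has disjoint domain and range, so $|\langle v,T_1v\rangle|\le\frac12$ for every unit vector $v$. Its growth rate is therefore at most $1+\frac12$.

Our plan is to leave the memory unerased, and let it select the code used for the next block. A receiver who has decoded the earlier blocks knows which code that is.

\subsection{Rounds}
\begin{lemma}\label{lem:rounds}
Let $T_g$, $g\in V$, be partial injections of a finite set $Q=Q_0\sqcup\dots\sqcup Q_{n-1}$ with $Q_0\ne\emptyset$, each taking $Q_t$ into $Q_{t+1\bmod n}$. Suppose that, for every $q\in Q_0$, the words of length $n$ that can be read from $q$ form a code of size exactly $\mu\ge1$. Then some subset of $Q$ carries a valid normal reversible DFA with growth rate $\mu^{1/n}$.
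\end{lemma}
\begin{proof}
Call a path of length $n$ starting in $Q_0$ a {\em round}. The rounds are the edges of a directed multigraph on $Q_0$. Choose a strongly connected component $\Omega$ of this multigraph that no edge leaves. Keep the states visited by rounds starting in $\Omega$, and the transitions among them. Every kept state is reached from $\Omega$ and leads back to $\Omega$, so the result is strongly connected. It is still reversible. Take any $q_0\in\Omega$ as the initial and accepting state. There are exactly $\mu^r$ paths of length $rn$ from $q_0$, so the growth rate is $\mu^{1/n}$.

Accepted words have length divisible by $n$. Given two distinct accepted words of equal length, look at the first block of $n$ letters in which they differ. Both runs begin that block in the same state of $Q_0$. The two blocks are then distinct words of one code, so they are not confusable.
\end{proof}

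\subsection{Dealing Cards}
We need many codes of the same size. Even when $G$ has no symmetry, we can get them by permuting coordinates. The construction has two familiar ingredients. One is the restriction to words of a single type, as in Csisz\'ar and K\"orner \cite{CK81}. The other is the inverse riffle shuffle \cite{BD92}, which deals a deck into piles and stacks them up again.

\begin{theorem}\label{thm:deal}
Let $b,m\ge1$ be integers and $n=bm$. There is a valid normal reversible DFA for $G$ with at most $n(b+1)^{k-1}(b!)^m$ states and growth rate at least
\begin{equation}
    \alpha_n^{1/n}\,(b+1)^{-(k-1)/b}.
\end{equation}
\end{theorem}
\begin{proof}
Cut $\{1,\dots,n\}$ into consecutive segments $J_1,\dots,J_m$ of length $b$. (The case $m=1$ contains the whole idea.) The {\em type} of a word $c\in V^n$ is the array $\tau_{j,g}=|\{i\in J_j:c_i=g\}|$. There are at most $(b+1)^{(k-1)m}$ types. Hence there is a code $C\subseteq V^n$ whose words all have the same type $\tau$, with
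\[
|C|\ge\alpha_n(b+1)^{-(k-1)m}.
\]

{\em Positions.} Take cards numbered $1,\dots,n$. A {\em deck} is an ordering $\pi(1),\dots,\pi(n)$ of the cards with $\pi(J_j)=J_j$ for every $j$. There are $(b!)^m$ decks. A {\em position} consists of a hand and of piles $P_{j,g}$, for $1\le j\le m$ and $g\in V$, each of which is an ordered list of cards. At time $0$ the hand is any deck and the piles are empty. At time $t<n$, with $t+1\in J_j$, to {\em deal} $g$ is to move the first card of the hand to the end of $P_{j,g}$. This is allowed only if that pile has fewer than $\tau_{j,g}$ cards, and it gives a position at time $t+1$. We consider only positions that arise in this way.

To {\em gather} a position is to concatenate its piles, ordered first by $j$ and then by a fixed order on $V$, followed by the hand. Cards from $J_j$ are only ever dealt to the piles $P_{j,g}$ with that $j$, so gathering always produces a deck.

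At time $n$ each pile $P_{j,g}$ has exactly $\tau_{j,g}$ cards, because these numbers sum to $n$. Such a position {\em spells} the word $c\in V^n$ in which $c_i=g$ when card $i$ lies in a pile $P_{j,g}$.

{\em The automaton.} For $0\le t<n$, let $Q_t$ be the set of positions at time $t$. We identify $Q_0$ with the set of decks. On $Q_t$ with $t<n-1$, the map $T_g$ deals $g$. On $Q_{n-1}$ it deals $g$, checks that the resulting position spells a word of $C$, and gathers it into an element of $Q_0$. If the deal is not allowed or the check fails, the transition is undefined.

{\em Reversibility.} Suppose we know $g$ and $T_g(q)$. If $T_g(q)\in Q_t$ with $t\ge1$ and $t\in J_j$, we recover $q$ by returning the last card of $P_{j,g}$ to the front of the hand. If $T_g(q)\in Q_0$, we first cut this deck into piles of the known sizes $\tau_{j,h}$, which undoes the gathering. We then return the last card of $P_{m,g}$. So $T_g$ is injective.

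{\em Rounds.} Start from a deck $\pi$ and read $x\in V^n$. Card $\pi(t)$ goes to a pile labelled $x_t$, so the word $c$ that is spelled satisfies $c_{\pi(t)}=x_t$. Thus $x$ can be read only if it belongs to
\[
C^\pi=\{c_{\pi(1)}c_{\pi(2)}\cdots c_{\pi(n)}:c\in C\}.
\]
Conversely, every $x\in C^\pi$ has type $\tau$, since $\pi$ preserves the segments. All its deals are therefore allowed, and it passes the check. Permuting coordinates preserves confusability, so $C^\pi$ is a code of size $|C|$. Lemma \ref{lem:rounds} now gives a valid normal reversible DFA with growth rate $|C|^{1/n}$, which is at least the stated bound.

{\em Size.} A position at time $t<n$ is determined by $t$, its gathered deck, and the sizes of the $k$ piles for the segment containing $t+1$. Indeed, the earlier piles are full and the later ones are empty. These $k$ sizes lie in $\{0,\dots,b\}$, and their sum is determined by $t$. So there are at most $n(b+1)^{k-1}(b!)^m$ states.
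\end{proof}

\subsection{The Reversible and Unitary Capacities}
\begin{theorem}\label{thm:main}
For every graph $G$,
\[
\Trev(G)=\Theta_U(G)=\Theta(G).
\]
The supremum defining $\Trev(G)$ may be restricted to normal DFAs.
\end{theorem}
\begin{proof}
Theorem \ref{thm:deal} with $m=1$ gives valid normal reversible DFAs with growth rate at least $\alpha_n^{1/n}(n+1)^{-(k-1)/n}$. This tends to $\Theta(G)$ as $n\to\infty$. Now apply \eqref{eqn:sandwich}.
\end{proof}

Keeping $b$ fixed and letting $m$ grow gives a more economical conversion.

\begin{theorem}\label{thm:states}
For every $k$ and $\epsilon>0$ there is a constant $c=c(k,\epsilon)$ with the following property. If a graph on $k$ vertices has a valid DFA with $d$ states and growth rate $\lambda>0$, then it has a valid normal reversible DFA with at most $c\,d^{\,c}$ states and growth rate at least $e^{-\epsilon}\lambda$.
\end{theorem}
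\begin{proof}
Delete the states that lie on no accepting path, so that $R$ has spectral radius $\lambda$. Some column sum of $R^n$ is at least $\lambda^n$, so some entry is at least $\lambda^n/d$. This entry counts the words of length $n$ leading from one fixed state to another. They form a code, since a common prefix and suffix turn all of them into accepted words. Hence $\alpha_n\ge\lambda^n/d$.

Fix $b$ with $(b+1)^{(k-1)/b}\le e^{\epsilon/2}$, and let $n$ be the least positive multiple of $b$ with $n\ge(2/\epsilon)\ln d$. The DFA of Theorem \ref{thm:deal} has growth rate at least $e^{-\epsilon}\lambda$. It has at most $(b+1)^{k-1}(2b)^n$ states, and $n\le b+(2/\epsilon)\ln d$.
\end{proof}

\section{Operators}\label{sec:operators}
We turn to the NPO of \cite[Sections 6.2 and 6.3]{Meiburg24}, which models two copies of an automaton running side by side. Its variables are operators $A_g$, $B_g$ (there called $U_{g,0}$, $U_{0,g}$), $S$, $D$ and $F$ on a Hilbert space $\mathcal H$. For a word $x$ of length $n$ put $A_x=A_{x_n}\cdots A_{x_1}$, and use the same convention for every family of operators indexed by $V$. Put
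\[
U_{x,y}=A_xB_y,\qquad\Phi=\sum_{g\in V}U_{g,g}.
\]
The operators $D$ and $F$ are orthogonal projectors. They stand for the pairs of equal states, and for the pairs that confusable words can bring to equal states. The constraints are\footnote{In \cite{Meiburg24} the conditions $(I-D)UD=0$ and $FUD=0$ appear in the equivalent forms $DUDU^\dagger D=UDU^\dagger$ and $FUDU^\dagger F=0$. We read the norm constraint of its Section 6.2 with matching indices, as in its Appendix B, which also lists the projector and symmetry conditions. That appendix asks in addition for partial isometries. The feasible points in the proofs of Theorems \ref{thm:tensor} and \ref{thm:commuting} use partial isometries, and have $A_g$ commuting with $B_h^\dagger$. So those theorems are unchanged if either condition is imposed.}
\begin{gather}
\|A_g\|\le1,\quad\|B_g\|\le1,\quad A_gB_h=B_hA_g\qquad(g,h\in V),\label{eqn:c1}\\
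S=S^\dagger,\quad S^2=I,\quad SA_gS=B_g,\quad SD=DS,\label{eqn:c2}\\
(I-D)U_{g,g}D=0\qquad(g\in V),\label{eqn:c3}\\
F\succeq D,\quad SF=FS,\quad FU_{g,h}D=0\qquad(gh\in E(G)),\label{eqn:c4}
\end{gather}
together with a closure condition on $F$. Algorithm 1 of \cite{Meiburg24} builds $F$ by following transitions backwards, which gives
\begin{equation}\label{eqn:back}
FU_{g,h}(I-F)=0\qquad(g\simeq h).
\end{equation}
The displayed equations there close $F$ under forward transitions instead:
\begin{equation}\label{eqn:forward}
(I-F)U_{g,h}F=0\qquad(g\simeq h).
\end{equation}
The {\em corrected program} uses \eqref{eqn:back}, and the {\em printed program} uses \eqref{eqn:forward}. Both maximize $\lambda_{\max}(D\Phi D)$. As in \cite[Appendix C]{Meiburg24}, this refers to the real eigenvalues of an operator that need not be Hermitian.

\begin{definition}[Values]
The {\em commuting operator value} of a program is the supremum of the real eigenvalues of $D\Phi D$ over all feasible points. The {\em tensor product value} is the same supremum over feasible points with $\mathcal H=\mathcal H_A\otimes\mathcal H_B$ finite-dimensional, $A_g=X_g\otimes I$ and $B_g=I\otimes Y_g$. We write $\wc,\wt$ for the values of the corrected program and $\wc',\wt'$ for those of the printed program.
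\end{definition}

Finite dimension is the setting of quantum finite automata, and agrees with the description of the tensor value in \cite[Section 6.5]{Meiburg24}. We will see in Section \ref{sec:gap} that it is also necessary if that value is to be at most $\Theta$.

It is convenient to eliminate $F$.

\begin{lemma}\label{lem:F}
Suppose \eqref{eqn:c1}--\eqref{eqn:c3} hold. A projector $F$ satisfying \eqref{eqn:c4} and \eqref{eqn:back} exists if and only if
\begin{equation}\label{eqn:nomerge}
DU_{x,y}D=0\quad\text{for all distinct confusable words $x,y$.}
\end{equation}
A projector $F$ satisfying \eqref{eqn:c4} and \eqref{eqn:forward} exists if and only if
\begin{equation}\label{eqn:nosplit}
U_{g,h}D=0\quad\text{for all $gh\in E(G)$.}
\end{equation}
Moreover, \eqref{eqn:nosplit} implies \eqref{eqn:nomerge}.
\end{lemma}
\begin{proof}
Distinct confusable words can be written $x=pgx'$ and $y=phy'$, with $gh\in E(G)$ and $x',y'$ confusable. By \eqref{eqn:c3},
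\[
U_{x,y}D=U_{x',y'}\,U_{g,h}D\,U_{p,p}D.
\]
This proves the last assertion. If \eqref{eqn:c4} and \eqref{eqn:back} hold, then $U_{g,h}D$ maps into $\ker F$, the operator $U_{x',y'}$ preserves $\ker F$, and $\ker F\subseteq\ker D$. This gives \eqref{eqn:nomerge}.

Conversely, assume \eqref{eqn:nomerge}. Let $\mathcal N$ be the closed span of the spaces $\im(U_{x,y}D)$ over all distinct confusable $x,y$. It is orthogonal to $\im D$ and invariant under $U_{g,h}$ for $g\simeq h$. It is also invariant under $S$, because $SU_{x,y}D=U_{y,x}DS$. The projector $F$ onto $\mathcal N^\perp$ then satisfies \eqref{eqn:c4} and \eqref{eqn:back}.

For the printed program, \eqref{eqn:forward} and $D=FD$ give $U_{g,h}D=FU_{g,h}D$, which vanishes on edges by \eqref{eqn:c4}. Conversely, if \eqref{eqn:nosplit} holds we can take $F=D$.
\end{proof}

\section{The Tensor Value}
\begin{theorem}\label{thm:tensor}
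For every graph $G$, the finite-dimensional tensor product values are
\[
\wt(G)=\Theta(G),\qquad\wt'(G)=\alpha(G).
\]
\end{theorem}
The next two subsections prove the lower and the upper bounds.

\subsection{Completeness}
A reversible DFA has a {\em standard assignment} \cite[Section 6.4.1]{Meiburg24} on $\mathbb C^Q\otimes\mathbb C^Q$: take $A_g=T_g\otimes I$ and $B_g=I\otimes T_g$, let $S$ exchange the factors, and let $D$ project onto the span of the vectors $\ket{q,q}$. Conditions \eqref{eqn:c1}--\eqref{eqn:c3} hold, and $\Phi$ acts on $\im D$ as the matrix $R$.

Suppose the DFA is valid and normal. If $DU_{x,y}D\ne0$, then $x$ and $y$ lead from a common state to a common state. A common prefix and suffix make both words accepted, so they cannot be distinct and confusable. Thus \eqref{eqn:nomerge} holds, and the growth rate is an eigenvalue of $D\Phi D$ at a feasible point. Theorem \ref{thm:main} gives $\wt(G)\ge\Theta(G)$.

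The one-state DFA that reads the letters of a maximum independent set satisfies \eqref{eqn:nosplit}. Hence $\wt'(G)\ge\alpha(G)$.

\subsection{Soundness}
We must extract codes from an arbitrary finite-dimensional feasible point. The natural candidates, used in \cite[Section 6.4.2]{Meiburg24}, are the words $x$ with $\langle\psi,U_{x,x}\psi\rangle>0$ for a fixed $\psi\in\im D$. But if $\psi$ is entangled, two such words can have $\langle\psi,U_{x,y}\psi\rangle=0$, so \eqref{eqn:nomerge} does not immediately separate them. We instead surround each word by a word of minimal rank. This is a standard device for codes and matrix semigroups; see \cite{BPR10,BHKST19}.

\medskip\noindent{\em Live words.}
Let $\lambda>0$ be an eigenvalue of $D\Phi D$. By \eqref{eqn:c3}, $\im D$ is invariant under every $U_{g,g}$, and $\lambda$ is an eigenvalue of $\Phi$ on it. Take a maximal chain of subspaces of $\im D$ invariant under all the $U_{g,g}$. Then $\lambda$ is an eigenvalue of $\Phi$ on one of the successive quotients $W$. The operators $M_g$ induced on $W$ by the $U_{g,g}$ are contractions in the quotient norm, and have no common invariant subspace other than $0$ and $W$.

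Call a word $w$ {\em live} if $M_w\ne0$. The empty word is live, and so is every factor (contiguous subword) of a live word. If $w$ is live then $U_{w,w}D\ne0$. Writing $\ell_n$ for the number of live words of length $n$, we have
\begin{equation}\label{eqn:live}
\lambda^n\le\Big\|\sum_{w\in V^n}M_w\Big\|\le\ell_n.
\end{equation}
Let $\mathcal P$ be the finite set of words of length less than $\dim W$. We claim that
\begin{equation}\label{eqn:connect}
\text{for all live $u,v$ there is $p\in\mathcal P$ such that $upv$ is live.}
\end{equation}
Indeed, the nonzero spaces $W_j=\sum_{|p|\le j}\im(M_pM_u)$ grow strictly with $j$ until they are invariant, and then they equal $W$. So $W_j=W$ for $j=\dim W-1$, and $M_v$ does not vanish on this space.

\medskip\noindent{\em A word of minimal rank.}
Choose a live word $z$ minimizing $\rank X_z+\rank Y_z$. Extending a word cannot increase either rank. Therefore
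\begin{equation}\label{eqn:rank}
\rank X_w=\rank X_z\ \text{ and }\ \rank Y_w=\rank Y_z\quad\text{for every live $w$ with $z$ as a factor.}
\end{equation}
By \eqref{eqn:connect}, some word $zpz$ is live. Its prefix $z'=zp$ is live and is also a minimizer. By \eqref{eqn:rank} we have $\im X_{zpz}=\im X_z$, so
\[
\im X_{z'}^2=X_p(\im X_{zpz})=X_p(\im X_z)=\im X_{z'},
\]
and likewise for $Y$. After replacing $z$ by $z'$, we may thus assume that
\[
\mathcal H_A=\im X_z\oplus\ker X_z,\qquad\mathcal H_B=\im Y_z\oplus\ker Y_z.
\]
Let $\Pi_A$ and $\Pi_B$ be the idempotents onto these images along these kernels, and put $\Pi=\Pi_A\otimes\Pi_B$. They need not be Hermitian.

\medskip\noindent{\em The corrected program.}
Let $L$ be the set of live words of the form $zvz$. We show that $L$ is distinguishable.

For $x\in L$, \eqref{eqn:rank} shows that $X_x$ has the same image and kernel as $X_z$, and that $Y_x$ has the same image and kernel as $Y_z$. So for any $x,y\in L$, the operator $U_{x,y}=X_x\otimes Y_y$ vanishes on $\ker\Pi$ and maps $\im\Pi$ bijectively to itself. The Cayley--Hamilton theorem, applied on $\im\Pi$, gives a polynomial $f_{x,y}$ with
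\begin{equation}\label{eqn:CH}
f_{x,y}(0)=0,\qquad f_{x,y}(U_{x,y})=\Pi.
\end{equation}
Suppose that $x,y\in L$ are distinct and confusable. Then so are the repetitions $x^j$ and $y^j$ for every $j\ge1$, and \eqref{eqn:nomerge} gives $DU_{x,y}^jD=0$. By \eqref{eqn:CH}, $D\Pi D=0$. But $\Pi$ is also a polynomial in $U_{x,x}$, so it preserves $\im D$. Hence $\Pi D=D\Pi D=0$, and
\[
U_{x,x}D=U_{x,x}\Pi D=0.
\]
This contradicts the fact that $x$ is live.

By two uses of \eqref{eqn:connect}, every live word $w$ has $zpwsz\in L$ for some $p,s\in\mathcal P$. For fixed $p$ and $s$, the words $w\in V^n$ with this property form a code. So $\ell_n\le|\mathcal P|^2\alpha_n$. Taking $n$th roots in \eqref{eqn:live} gives $\lambda\le\Theta(G)$.

\medskip\noindent{\em The printed program.}
Let $u$ be a live word beginning with $z$, and suppose that $ug$ and $uh$ are both live. By \eqref{eqn:rank}, $X_g$ is injective on $\im X_u$ and $Y_h$ is injective on $\im Y_u$. So $U_{g,h}$ is injective on $\im X_u\otimes\im Y_u$. This space contains $\im(U_{u,u}D)$, which is a nonzero subspace of $\im D$. Thus $U_{g,h}D\ne0$, and by \eqref{eqn:nosplit} the letters $g$ and $h$ are not adjacent.

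Consequently $u$ has at most $\alpha(G)$ live one-letter extensions. For each $p\in\mathcal P$ there are then at most $\alpha(G)^n$ words $w\in V^n$ with $zpw$ live. By \eqref{eqn:connect}, $\ell_n\le|\mathcal P|\,\alpha(G)^n$, and \eqref{eqn:live} gives $\lambda\le\alpha(G)$. This completes the proof of Theorem \ref{thm:tensor}.\qed

\section{The Commuting Value}
\subsection{Separating the Two Values}\label{sec:gap}
Conjecture 1 of \cite{Meiburg24} asserts that the tensor product and commuting operator values are equal. For nonlocal games, separating such values is a deep matter \cite{JNVWY20}. Here it is much easier, because the constraints are exact operator identities and the objective is not Hermitian. Our first example uses the left and right regular representations of a group, a familiar source of commuting strategies \cite{CLS17}.

\begin{theorem}\label{thm:commuting}
For every graph $G$ with $k$ vertices and independence number $\alpha$,
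\[
\wc(G)=k,\qquad\wc'(G)\ge\sqrt{\alpha^2+k-\alpha}.
\]
If $G$ has an edge, then $\wt(G)<\wc(G)$ and $\wt'(G)<\wc'(G)$.
\end{theorem}
\begin{proof}
We always have $\|D\Phi D\|\le k$. Let $\Gamma$ be the free group on $V$, with identity $e$. On $\ell^2(\Gamma)$ define
\[
A_g\ket{\gamma}=\ket{g\gamma},\qquad B_g\ket{\gamma}=\ket{\gamma g^{-1}},\qquad S\ket{\gamma}=\ket{\gamma^{-1}},\qquad D=\ket{e}\bra{e}.
\]
Conditions \eqref{eqn:c1} and \eqref{eqn:c2} are immediate, and $U_{g,g}\ket e=\ket e$ gives \eqref{eqn:c3}. For $x,y\in V^n$,
\[
U_{x,y}\ket e=\ket{x_n\cdots x_1\,y_1^{-1}\cdots y_n^{-1}},
\]
which is orthogonal to $\ket e$ unless $x=y$. So \eqref{eqn:nomerge} holds. Since $D\Phi D\ket e=k\ket e$, we get $\wc(G)=k$.

For the printed program, partition $V$ into sets $V_1,\dots,V_r$, of which one is a maximum independent set and the rest are singletons. Put $\sigma=\sum_i|V_i|^2=\alpha^2+k-\alpha$. We use an infinite automaton whose state set $Q$ consists of all finite words over $\{1,\dots,r\}$. For $g\in V_i$, let $T_g$ send $iw$ to $w$, and leave it undefined on words not beginning with $i$. These maps are partial injections, so the standard assignment on $\ell^2(Q)\otimes\ell^2(Q)$ satisfies \eqref{eqn:c1}--\eqref{eqn:c3}. Adjacent letters lie in different parts, so their maps have disjoint domains and \eqref{eqn:nosplit} holds.

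For $0<\theta<\sigma^{-1/2}$, put
\[
\psi=\sum_{w\in Q}\Big(\prod_{j=1}^{|w|}\theta\,|V_{w_j}|\Big)\ket{w,w}.
\]
Then $\|\psi\|^2=\sum_{n\ge0}(\theta^2\sigma)^n$ is finite. The operator $\Phi$ annihilates the term of the empty word, and $\Phi\ket{iw,iw}=|V_i|\ket{w,w}$. Hence $D\Phi D\psi=\theta\sigma\psi$. Letting $\theta\to\sigma^{-1/2}$ gives $\wc'(G)\ge\sqrt\sigma$.

Finally, if $G$ has an edge then $V$ is covered by $k-1$ cliques, so $\alpha\le\Theta(G)\le k-1$. The strict inequalities follow from Theorem \ref{thm:tensor}.
\end{proof}

The second example is an infinite-dimensional tensor product, and by Lemma \ref{lem:F} it is feasible for both programs. On the complete graph $K_k$ its eigenvalues approach $\sqrt k$, although $\Theta(K_k)=1$. So allowing infinite-dimensional factors in the tensor value would not rescue the proposed algorithm: that value would no longer be the capacity.

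\subsection{Adding Constraints}
A sum-of-squares relaxation bounds the commuting value from above. For the corrected program it therefore never improves on the trivial bound $k$. One might hope to exclude the free group by adding variables and constraints that genuine automata satisfy. We now show that this cannot work. The reason is that a non-normal matrix can have approximate eigenvalues far from its spectrum \cite{TE05}, and these become exact eigenvalues in a limit.

\begin{theorem}\label{thm:nogo}
Let $G$ be a graph on $k$ vertices that is not complete. Consider any program with objective $\lambda_{\max}(D\Phi D)$, in the variables $A_g,B_g,D$ and possibly others. Let its constraints have the form $f=0$ or $f\succeq0$, for polynomials $f$ in the variables and their adjoints. Suppose that
\begin{itemize}
\item the constraints bound the norm of each variable, and
\item for every valid normal reversible DFA, the standard assignment of $A_g,B_g,D$ extends to a feasible point.
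\end{itemize}
Then the commuting operator value of the program is at least $k$.
\end{theorem}
\begin{proof}
Label the vertices by $\mathbb Z_k$ in any way that makes $0$ and $1$ nonadjacent. For $n\ge1$, fix an injection $\beta:\mathbb Z_k^n\to\{0,1\}^N$ for some $N\ge 1$, and let
\[
C_n=\{\beta(u)\,w\,\beta(u+w):u,w\in\mathbb Z_k^n\}.
\]
The two binary parts determine $u$ and $w$. Two distinct words of $C_n$ therefore have $0$ against $1$ in some coordinate, so $C_n$ is a code.

We recognize $C_n^*$ with three families of states.
\begin{itemize}
\item The prefixes $p$ of the words $\beta(u)$. The letter $g$ takes $p$ to $pg$ whenever $pg$ is again such a prefix.
\item The pairs $(t,u)$ with $0\le t\le n$ and $u\in\mathbb Z_k^n$. For $t<n$, the letter $g$ is added to coordinate $t+1$ of $u$, and $t$ increases by one.
\item The suffixes of the words $\beta(u)$. The letter $g$ takes the suffix $gs$ to $s$.
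\end{itemize}
Identify the full prefix $\beta(u)$ with $(0,u)$, and the full suffix $\beta(u)$ with $(n,u)$. Identify the empty prefix with the empty suffix, and make this the initial and accepting state. Every state has at most one incoming and one outgoing transition with a given letter, and lies on an accepting path. The DFA is therefore reversible and normal. It is valid because its language is $C_n^*$.

Let $\mathcal H_n$ be the space of its standard assignment, extended to a feasible point. The vectors
\[
\phi_t=k^{-n/2}\sum_{u}\ket{(t,u),(t,u)}\qquad(0\le t\le n)
\]
are orthonormal and lie in $\im D$, and $\Phi\phi_t=k\phi_{t+1}$ for $t<n$. The unit vector $\psi_n=n^{-1/2}\sum_{t<n}\phi_t$ thus satisfies
\begin{equation}\label{eqn:approx}
\|D\Phi D\psi_n-k\psi_n\|=\frac{k}{\sqrt n}\|\phi_n-\phi_0\|=k\sqrt{2/n}.
\end{equation}

Fix a nonprincipal ultrafilter $\mathcal U$ on the positive integers, and let $\mathcal H$ be the Hilbert space ultraproduct of the $\mathcal H_n$. Its vectors are the bounded sequences $(\xi_n)$ modulo those with $\lim_{\mathcal U}\|\xi_n\|=0$, and its inner product is $\lim_{\mathcal U}\langle\xi_n,\eta_n\rangle$. Each variable gives a bounded sequence of operators, which acts on $\mathcal H$ term by term. This action respects linear combinations, products, adjoints and positivity, so every constraint holds on $\mathcal H$. By \eqref{eqn:approx}, the unit vector $(\psi_n)$ is an eigenvector of $D\Phi D$ with eigenvalue $k$.
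\end{proof}

The same vectors satisfy $\langle\psi_n,D\Phi D\psi_n\rangle=k(1-1/n)$. So replacing the objective by its Hermitian part, as in \cite[Appendix B]{Meiburg24}, does not help either. For a graph that is not complete, it raises even the tensor product value of the corrected program to $k$.

Reversible automata thus describe the Shannon capacity exactly, but a hierarchy of the kind above cannot turn that description into convergent upper bounds. We leave open whether a different objective, or a smaller class of automata, can do so.

\begin{thebibliography}{99}
\bibitem{AL06} N. Alon and E. Lubetzky. The Shannon capacity of a graph and the independence numbers of its powers. {\em IEEE Trans. Inform. Theory} 52 (2006), 2172--2176.
\bibitem{BD92} D. Bayer and P. Diaconis. Trailing the dovetail shuffle to its lair. {\em Ann. Appl. Probab.} 2 (1992), 294--313.
\bibitem{BPR10} J. Berstel, D. Perrin and C. Reutenauer. {\em Codes and Automata}. Cambridge University Press, 2010.
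\bibitem{BHKST19} G. Bumpus, C. Haase, S. Kiefer, P.-I. Stoienescu and J. Tanner. On the size of finite rational matrix semigroups. arXiv:1909.04756, 2019.
\bibitem{CL20} N. Charpenay and M. Le Treust. Variable-length coding for zero-error channel capacity. arXiv:2001.03523, 2020.
\bibitem{CCLMZ26} S. Chen, S. Chen, Z. Liang, S. Mao and J. Zuoning. Shannon capacity of finite graphs: from finite codes to product laws. arXiv:2612.24294, 2026.
\bibitem{CLS17} R. Cleve, L. Liu and W. Slofstra. Perfect commuting-operator strategies for linear system games. {\em J. Math. Phys.} 58 (2017), 012202.
\bibitem{CK81} I. Csisz\'ar and J. K\"orner. On the capacity of the arbitrarily varying channel for maximum probability of error. {\em Z. Wahrsch. Verw. Gebiete} 57 (1981), 87--101.
\bibitem{Haemers79} W. Haemers. On some problems of Lov\'asz concerning the Shannon capacity of a graph. {\em IEEE Trans. Inform. Theory} 25 (1979), 231--232.
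\bibitem{IRCR26} N. Itty, C. D. Rosin, C. Carstensen and D. Reichman. Improved lower bounds for the Shannon capacity of odd cycles. arXiv:2607.21517, 2026.
\bibitem{JNVWY20} Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen. $\mathsf{MIP}^*=\mathsf{RE}$. arXiv:2001.04383, 2020.
\bibitem{KW97} A. Kondacs and J. Watrous. On the power of quantum finite state automata. {\em Proc. 38th FOCS} (1997), 66--75.
\bibitem{Lovasz79} L. Lov\'asz. On the Shannon capacity of a graph. {\em IEEE Trans. Inform. Theory} 25 (1979), 1--7.
\bibitem{Meiburg24} A. Meiburg. Bounding the graph capacity with quantum mechanics and finite automata. arXiv:2403.10985, March 2024.
\bibitem{NPA08} M. Navascu\'es, S. Pironio and A. Ac\'in. A convergent hierarchy of semidefinite programs characterizing the set of quantum correlations. {\em New J. Phys.} 10 (2008), 073013.
\bibitem{PNA10} S. Pironio, M. Navascu\'es and A. Ac\'in. Convergent relaxations of polynomial optimization problems with noncommuting variables. {\em SIAM J. Optim.} 20 (2010), 2157--2180.
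\bibitem{PS19} S. C. Polak and A. Schrijver. New lower bound on the Shannon capacity of $C_7$ from circular graphs. {\em Inform. Process. Lett.} 143 (2019), 37--40.
\bibitem{Shannon56} C. E. Shannon. The zero error capacity of a noisy channel. {\em IRE Trans. Inform. Theory} 2 (1956), 8--19.
\bibitem{TE05} L. N. Trefethen and M. Embree. {\em Spectra and Pseudospectra}. Princeton University Press, 2005.
\end{thebibliography}

\appendix

\section{Cycles and Other Cayley Graphs}
Theorem \ref{thm:deal} gives up a little rate at each finite length, by passing to a single type. When the graph has translation symmetry, ordinary differential encoding can replace the cards, and nothing is lost.

\begin{theorem}
Let $G$ be a Cayley graph of an abelian group $V$ of order $k$, and let $C\subseteq V^n$ be a nonempty code with $n\ge1$. There is a valid normal reversible DFA with at most $nk^n$ states and growth rate exactly $|C|^{1/n}$.
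\end{theorem}
\begin{proof}
Let $Q_t=\{t\}\times V^n$ for $0\le t<n$. From the state $(t,u)$, the letter $g$ is added to coordinate $t+1$ of $u$, and $t$ advances modulo $n$. A transition from $Q_{n-1}$ is allowed only if the new value of $u$ lies in $C$. Subtracting $g$ undoes a transition, so every $T_g$ is injective. The words of length $n$ that can be read from $(0,u)$ form the translate $C-u$. This is a code of size $|C|$, since translations are automorphisms of $G$. Apply Lemma \ref{lem:rounds}.
\end{proof}

For the 7-cycle, \cite[Appendix A]{Meiburg24} gives a reversible automaton of growth rate $\sqrt{10}$, and suggests a computer search based on the 33-word codes of length three. Our automaton recognizes a different language from $C^*$, but it reaches the rate $33^{1/3}$ directly. Applied to the 367-word code of length five found by Polak and Schrijver \cite{PS19}, it has growth rate $367^{1/5}>3.257$.

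\end{document}
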